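# Small ERM Calls Without Randomness: Linearly Many Fixed Subsamples Serve Every VC Class

Claude

*Autonomous unpublished manuscript*

## Abstract

The optimal PAC learner of Høgsgaard (2025) calls an empirical risk minimizer (ERM) on random subsamples of $550d$ examples, where $d$ is the VC dimension. The earlier learner of Hanneke (2016) uses large subsamples, but fixes them in advance. We ask whether subsamples can be both small and fixed.

We construct a list of $O_{d,\varepsilon}(m)$ subsamples of $m$ points, each of size $O(d/\varepsilon^2)$, such that for every class of VC dimension $d$, most of them are $\varepsilon$-approximations. Thus uniform convergence needs only $\log_2 m+O_{d,\varepsilon}(1)$ random bits. A randomly chosen list would need $m^{\Omega(d)}$ subsamples.

We use these lists to derandomize boosting with small ERM calls. Our algorithm finds a large-margin majority vote on every realizable training sequence with $2^{O(d\log^2 d)}m$ calls of size $550d$. Every deterministic algorithm needs $\Omega(2^d m/d^2)$ such calls.

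## 1 Introduction

In realizable PAC learning (Valiant, 1984), a learner sees $m$ examples labelled by an unknown member $c$ of a class $\mathcal H\subseteq\{-1,1\}^{\mathcal X}$ of VC dimension $d$. An ERM returns a member of $\mathcal H$ that agrees with the examples passed to it. Its basic guarantee is the following.

**Lemma 1** (Blumer et al., 1989, in the form of Høgsgaard, 2025, Lemma 1). *Let $\mathcal H$ have VC dimension at most $d$, and let $c\in\mathcal H$. Draw $s\ge d$ points independently from a distribution $D$. With probability at least $1-\delta$, every $h\in\mathcal H$ that agrees with $c$ on these points has error at most*
$$2\big(d\log_2(2es/d)+\log_2(2/\delta)\big)/s$$
*under $D$.*

Hanneke (2016) attained the optimal PAC error by voting over ERMs trained on a fixed family of subsamples of size $\Theta(m)$. Larsen (2023) showed that bootstrap samples also work. Høgsgaard (2025) reduced the size of each call to $550d$. At the centre of his learner is a boosting routine that turns such calls into a majority vote with margin above $3/4$ on all its training examples.

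This routine relies on randomness. It draws each subsample from the current boosting distribution, and it falls back on an ERM call on its entire input if too many draws fail. Høgsgaard lists the uncharged cost of this randomness as a limitation. Already for the uniform distribution, a subsample takes $\Theta(d\log m)$ random bits, and trying every outcome takes $m^{\Theta(d)}$ calls. We ask:

1. Can small subsamples be fixed in advance, independently of the class, and how many are needed?
2. How many small ERM calls does a deterministic algorithm need to find a large-margin vote on every realizable training sequence?

An algorithm in our model receives $d$ and a realizable training sequence $S$. It may call the ERM on examples of $S$, with their given labels, and evaluate the returned hypotheses. It has no other access to $\mathcal H$. As in Høgsgaard (2025), a call on $s$ examples costs $U_T(s)$, an evaluation costs $U_I$, and arithmetic has unit cost. We make the first question precise as follows.

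**Definition 1.** Let $D$ be a distribution on a finite set $\Omega$. A *$(d,\varepsilon)$-list for $D$* consists of sequences $T_1,\dots,T_N$ in $\Omega$ of equal length, called *rows*, such that
$$\frac1N\sum_{y=1}^N\ \sup_{f\in\mathcal F}\,|T_y(f)-D(f)|\le\varepsilon$$
for every $\mathcal F\subseteq\{0,1\}^\Omega$ of VC dimension at most $d$. Here $T_y(f)$ is the average of $f$ along $T_y$, and $D(f)$ is its mean under $D$.

The class is chosen after the list, and it may contain a function tailored to each row.

**Theorem 1** (Informal statement of Corollary 1). *Every distribution on $m$ points has an explicit $(d,\varepsilon)$-list with $C(d,\varepsilon)\,m$ rows of length $O(d/\varepsilon^2)$. For fixed $\varepsilon$, we have $C(d,\varepsilon)=\exp(O(d\ln^2(2d)))$.*

**Theorem 2** (Informal statement of Theorems 4 and 5). *A deterministic algorithm finds, on every realizable sequence of length $m$, a vote of $O(\ln m)$ hypotheses with margin above $3/4$. It makes*
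$$\exp\big(O(d\ln^2(2d))\big)\cdot m$$
*ERM calls, each on $550d$ examples. For $m\ge 3s$, every deterministic algorithm with calls of size at most $s$ needs $\Omega(2^dm/(ds))$ calls in the worst case.*

Thus **for fixed $d$, the answer to both questions is $\Theta(m)$**. The dimension leaves the exponent of $m$ and enters only through a factor $2^{\tilde\Theta(d)}$. To our knowledge, no bound in this model with an exponent of $m$ independent of $d$ was known. Two further observations put the results in context.

**Random lists fail.** Draw $N\le(m/s^2)^{d/2}$ rows of length $s$ uniformly and independently from $m$ points. The probability that some two rows share $d$ points is at most $\frac{N^2}{2}\binom sd(s/m)^d\le\frac12$. If no two do, the indicators of the rows form a class of VC dimension at most $d$, since shattering $d+1$ points requires two sets with $d$ common points. For this class, every row has deviation at least $1-s/m$. So Theorem 1 cannot be obtained by drawing the rows independently.

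**Trading random bits for calls.** Consider one boosting step, which must obtain a hypothesis of error at most $1/10$ with probability $0.98$, using $r$ random bits and $q$ calls of size $550d$. For $m\ge1650d$, Corollary 1 and Theorem 5 show that the threshold is
$$r+\log_2q=\log_2m+\tilde\Theta(d),$$
up to an additive absolute constant. In particular, one call needs only $\log_2m+O(d\ln^2(2d))$ random bits.

The closest earlier remark that we know is by da Cunha, Larsen and Ritzert (2025). In motivating randomized compression schemes, they note that it is unclear how to select boosting subsamples deterministically in less time than it takes to list the up to $\binom md$ hypotheses. Attias, Hanneke and Ramaswami (2025) study oracle access to an unknown class in online learning. Section 3.1 discusses the relevant work in computational geometry.

## 2 High-level proof sketch

View a list as a table in which all points occur equally often. We build tables using two operations.

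1. **Refinement.** Replace every point by a block of new points. Replace each occurrence of the old point by a $4d$-wise independent sample from its block. Different occurrences use different seeds, so no rows are added.
2. **Composition.** Subsample every row according to a second, smaller table. This shortens the rows and adds new ones.

Refinement lowers the number of occurrences of each point, and composition lowers the row length. One round of both operations halves our bounds on the logarithms of these two quantities. Earlier rounds use much larger samples, so the errors are summable. We end with bounded row length and boundedly many occurrences per point, hence with $O_{d,\varepsilon}(m)$ rows.

Trying a whole list in each boosting round gives $O_d(m\ln m)$ calls. To remove the logarithm, we boost inside small blocks in parallel and treat each weighted block as one example at the next level. A block is represented by one row of its list. We change the row only when a returned hypothesis proves it inaccurate, and we never go back. Each list is therefore paid for once, however often its block is used.

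## 3 Previous work and detailed proof sketch

### 3.1 Previous work

**Approach of Høgsgaard (2025).** By Lemma 1, an ERM on $550d$ draws from a boosting distribution has error at most $1/20$ with probability at least $1/2$. The routine checks this error and repeats the draw when necessary. The existence of good subsamples also underlies the compression scheme of Moran and Yehudayoff (2016). These arguments do not say how to find such a subsample without sampling or exhaustive search.

**Approach of Matoušek (1995) and Chazelle and Matoušek (1996).** These works compute $\varepsilon$-approximations in deterministic linear time for fixed dimension, by repeatedly merging small sets and halving them. This derandomizes Clarkson's (1995) sampling algorithm for linear programming. Halving uses an oracle that lists all patterns of the class on a small set, and the output depends on the class.

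An ERM that could test arbitrary relabellings for realizability would make this approach available. In our model, the algorithm sees only the hypotheses that the ERM chooses to return. We borrow the hierarchy of blocks with summable errors, but we cannot certify an approximation for any block.

**Approach of Mulmuley (1996) and Goodrich and Ramos (1997).** These works use limited independence in geometric sampling. Lemma 6 below is a statement of this kind for general VC classes. Applied directly to $m$ points, it gives a list with $m^{\Theta(d)}$ rows.

### 3.2 Detailed proof sketch

Suppose that rows have length $2^a$ and every point occurs $2^b$ times. Given the point in a random cell, $b$ bits of the cell's position are still uniform. Refinement uses these bits to draw $2^\tau$ points from a block of size $2^{3\tau}$. It needs $12d\tau$ bits to be present, but lowers $b$ by only $2\tau$, so it can be repeated. Samples in different cells of a row may be dependent. This is harmless, because we bound the deviation separately in each cell.

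Start with $a\le48d\tau$ and $b=64d\tau$. After $24d$ refinements, $a\le72d\tau$ and $b=16d\tau$. One composition then gives $a\le24d\tau$ and $b\le32d\tau$. This is the halving step of Section 2. Reusing leftover entropy is an idea from Nisan and Zuckerman (1996). Reducing a large object with a small one is familiar from sampler composition and from the zig-zag product of Reingold, Vadhan and Wigderson (2002).

In the boosting algorithm, a level always measures error under the true distribution of a block. The row representing the block is used only to produce candidate hypotheses. Changing that row therefore undoes no progress at higher levels, which is what makes the amortization work.

**Limitations.** The coefficient of $m$ lies between $2^{\Omega(d)}$ and $2^{O(d\log^2d)}$, and we do not close this gap. The number of calls is linear in $m$, but our bound on evaluations is $m^{1+o(1)}$. The lower bound concerns worst-case training sequences. A learner that only has to succeed on most i.i.d. samples can use the randomness of the sample itself.

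**Structure of the paper.** Section 4 collects preliminaries. Section 5 states the list theorem and derives the algorithm from it. Section 6 proves the lower bound. Section 7 constructs the lists, using a lemma proved in Appendix A.

## 4 Notation and Preliminaries

Throughout, $d\ge1$ and $[m]=\{1,\dots,m\}$. Sequences may contain repetitions. We use three standard facts about a class $\mathcal F$ of VC dimension at most $d$.

- For any map $\phi$ into its domain, $\{f\circ\phi:f\in\mathcal F\}$ has VC dimension at most $d$.
- By Sauer's lemma, $\mathcal F$ has at most $(n+1)^d$ patterns on $n$ points.
- If $T$ consists of $s$ independent draws from $D$, then $\mathbb E\sup_f|T(f)-D(f)|=O(\sqrt{d/s})$ (Dudley, 1978).

Let $S=((x_1,y_1),\dots,(x_m,y_m))$. For a distribution $\nu$ on $[m]$, write
$$\mathcal L_\nu(h)=\sum_i\nu(i)\,\mathbf 1\{h(x_i)\ne y_i\}.$$
The error indicators $i\mapsto\mathbf 1\{h(x_i)\ne y_i\}$, for $h\in\mathcal H$, form a class of VC dimension at most $d$. The margin of a vote $\frac1t\sum_{r\le t}h_r$ at $(x,y)$ is $\frac yt\sum_{r\le t}h_r(x)$.

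We use the Hedge algorithm of Freund and Schapire (1997). The next lemma follows from its regret bound $\ln(w)/\gamma+\gamma R/8$ (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2).

**Lemma 2.** *Let $u_1,\dots,u_R\in[0,1]^w$, and let $\pi_r$ be the distribution on $[w]$ with $\pi_r(i)\propto\exp(\gamma\sum_{r'<r}u_{r'}(i))$. If $R\ge2\ln(w)/\gamma^2$, then*
$$\max_i\frac1R\sum_ru_r(i)\le\frac1R\sum_r\pi_r(u_r)+\gamma.$$

We also need that a list remains accurate when its points are replaced by distributions.

**Lemma 3.** *Let $T_1,\dots,T_N$ be a $(d,\varepsilon)$-list for a distribution $\pi$ on $[n]$. Let $\nu_1,\dots,\nu_n$ be distributions on a finite set $\Omega$, and let $\mathcal F\subseteq\{0,1\}^\Omega$ have VC dimension at most $d$. Put $\bar f(i)=\nu_i(f)$. Then*
$$\frac1N\sum_y\sup_{f\in\mathcal F}|T_y(\bar f)-\pi(\bar f)|\le\varepsilon.$$

*Proof.* Draw $z_i\sim\nu_i$ for each $i$, and put $f^z(i)=f(z_i)$. For every outcome $z$, Definition 1 applies to the class $\{f^z:f\in\mathcal F\}$. Since $\bar f=\mathbb E_zf^z$, the claim follows from Jensen's inequality. ∎

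## 5 Deterministic Boosting with Small ERM Calls

The following theorem is proved in Section 7.

**Theorem 3.** *For $d\ge1$ and $0<\varepsilon\le1$ there are numbers*
$$\sigma(\varepsilon)=O(d^8/\varepsilon^4),\qquad g(\varepsilon)=\exp\big(O(d\ln(2d)\ln(2d/\varepsilon))\big)$$
*such that every distribution on $n$ points has a $(d,\varepsilon)$-list with at most $n\,g(\varepsilon)$ rows of length at most $\sigma(\varepsilon)$. The list can be constructed deterministically in $n\,g(\varepsilon)^{O(1)}$ operations.*

Subsampling the rows answers our first question.

**Corollary 1.** *Let $D$ be a distribution on $[m]$.*

*(a) There is a $(d,\varepsilon)$-list for $D$ with at most $C(d,\varepsilon)\,m$ rows of length $O(d/\varepsilon^2)$. For fixed $\varepsilon$, we have $C(d,\varepsilon)=\exp(O(d\ln^2(2d)))$.*

*(b) There is a list of $N\le\exp(O(d\ln^2(2d)))\,m$ index sequences of length $550d$ with the following property. For every $\mathcal H$ of VC dimension at most $d$, every realizable $S$ and every ERM, at least $99\%$ of the sequences yield a hypothesis $h$ with $\mathcal L_D(h)\le1/10$.*

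*(c) With $r$ random bits, $\lceil N/2^r\rceil$ calls of size $550d$ find such a hypothesis with probability at least $0.98$.*

*Proof.* For (a), take a $(d,\varepsilon/2)$-list from Theorem 3. Replace each row by all $s$-tuples of its entries, counted by position. A uniform tuple is an i.i.d. sample from the row. For a suitable $s=O(d/\varepsilon^2)$, its expected deviation from the row is at most $\varepsilon/2$. There are at most $m\,g(\varepsilon/2)\,\sigma(\varepsilon/2)^s$ tuples.

For (b), do the same with a $(d,1/20000)$-list and $s=550d$. By Markov's inequality, all but a $0.002$ fraction of the original rows estimate every $\mathcal L_D(h)$ within $1/40$. Apply Lemma 1 to the empirical distribution of a row, with $\delta=2^{-7}$. For all but a $2^{-7}$ fraction of its tuples, every consistent hypothesis has error at most
$$2(\log_2(1100e)+8)/550<3/40$$
on the row. Finally, $0.002+2^{-7}<0.01$.

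For (c), suppose first that $2^r\le N$. Split the list into $2^r$ parts whose sizes differ by at most one, and try every sequence in a random part. Each part has at least $N/2^{r+1}$ members, so at most $2\%$ of the parts contain only failing sequences. If $2^r>N$, reduce the random integer modulo $N$. This selects each sequence with probability at most $2/N$. ∎

We now describe the boosting algorithm. For $j\ge0$, set
$$\gamma_j=\frac1{100(j+1)^2},\qquad\sigma_j=\sigma(\gamma_j),\qquad g_j=g(\gamma_j),\qquad c_j=\sigma_j\sigma_{j+1}g_j,$$
$$w_j=2^j\lceil6c_j/\gamma_j^2\rceil^2,\qquad R_j=\lceil2\ln(w_j)/\gamma_j^2\rceil,\qquad\alpha_j=\frac1{20}+2\sum_{i<j}\gamma_i.$$
Since $R_j\le3\sqrt{w_j}/\gamma_j^2$, we have
$$2c_jR_j\le w_j.\tag{1}$$

A *node of level $0$* is a point mass on $[m]$. A *node of level $j+1$* consists of:

- finitely many nodes of level $j$, called its children, and a distribution $\pi$ on them;
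- the $(d,\gamma_j)$-list for $\pi$ given by Theorem 3;
- a pointer into that list, initially at the first row.

We identify a node $\nu$ with the $\pi$-mixture of its children, which is a distribution on $[m]$. We identify a sequence of nodes with its uniform mixture, and write $\hat\nu$ for the row under the pointer of $\nu$. The pointer persists between calls. Nothing else about a node changes after its creation.

By Lemma 3, a $(d,\gamma_j)$-list for a mixture $\nu$ of nodes contains a row $T$ with
$$|\mathcal L_T(h)-\mathcal L_\nu(h)|\le\gamma_j\quad\text{for all }h\in\mathcal H.$$
We call such a row *faithful*. The algorithm does not know which rows are faithful.

> **Algorithm 1: Fit.** The input of $\mathrm{Fit}_j$ is a sequence of at most $\sigma_j$ nodes of level $j$.
>
> $\mathrm{Fit}_0$: Call the ERM on every $550d$-tuple of the input examples. Return an output with smallest error on the input.
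>
> $\mathrm{Fit}_{j+1}(\nu_1,\dots,\nu_k)$:
> 1. Let $\mu=\frac1k\sum_i\hat\nu_i$, a mixture of at most $\sigma_j\sigma_{j+1}$ nodes of level $j$.
> 2. Build a $(d,\gamma_j)$-list for this mixture. Run $\mathrm{Fit}_j$ on each of its at most $c_j$ rows.
> 3. Among the returned hypotheses, let $h$ minimize $\mathcal L_\mu$.
> 4. If some $i$ has $\mathcal L_{\nu_i}(h)>\mathcal L_{\hat\nu_i}(h)+\gamma_j$, advance the pointer of one such $\nu_i$ and go to Line 1. Otherwise return $h$.

**Lemma 4.** *Every call to $\mathrm{Fit}_j$ terminates and returns a hypothesis with error at most $\alpha_j$ on its input. No pointer moves past a faithful row.*

*Proof.* For $j=0$, Lemma 1 with $\delta=1/2$ gives a tuple on which every consistent hypothesis has error at most $2(\log_2(1100e)+2)/550<1/20$.

Assume the claim for level $j$. Line 4 never advances a pointer from a faithful row, so $\mathrm{Fit}_{j+1}$ terminates. The list in Line 2 has a faithful row, so Line 3 gives $\mathcal L_\mu(h)\le\alpha_j+\gamma_j$. When $h$ is returned,
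$$\frac1k\sum_i\mathcal L_{\nu_i}(h)\le\mathcal L_\mu(h)+\gamma_j\le\alpha_{j+1}.\qquad∎$$

> **Algorithm 2: $\mathrm{Vote}_j(\nu_1,\dots,\nu_n)$.** The input nodes have level $j$. The output is a sequence of hypotheses.
> 1. If $n=1$, return the single hypothesis $\mathrm{Fit}_j(\nu_1)$.
> 2. Split the nodes into $\lceil n/w_j\rceil$ blocks of size at most $w_j$. Start Hedge with parameter $\gamma_j$ in each block.
> 3. For $r=1,\dots,R_j$:
>    - For each block, create a node of level $j+1$ from its current Hedge distribution.
>    - Let $Q_r$ be the output of $\mathrm{Vote}_{j+1}$ on these new nodes.
>    - Update Hedge, taking $u_r(i)$ to be the average of $\mathcal L_{\nu_i}(h)$ over $h\in Q_r$.
> 4. Return the concatenation of $Q_1,\dots,Q_{R_j}$.

We run $\mathrm{Vote}_0$ on the $m\ge2$ point masses. Put $W_j=\prod_{i<j}w_i$. Every call to $\mathrm{Vote}_j$ has $n_j=\lceil m/W_j\rceil$ input nodes. Let $J$ be the first level with $n_J=1$. For $j<J$ we have $m>W_j$, and therefore
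$$n_j\le2m/W_j.\tag{2}$$

**Lemma 5.** *Every example of $S$ is misclassified by at most a $1/10$ fraction of the hypotheses returned by $\mathrm{Vote}_0$.*

*Proof.* We show by downward induction that the output of $\mathrm{Vote}_j$ has average error at most $\beta_j=\alpha_J+\sum_{i=j}^{J-1}\gamma_i$ on each input node. For $j=J$, this is Lemma 4.

For $j<J$, fix a block, with Hedge distributions $\pi_r$. The quantity $\pi_r(u_r)$ is the average error of $Q_r$ on the node created for this block, so it is at most $\beta_{j+1}$. All $Q_r$ have the same length. Lemma 2 therefore bounds the average error of their concatenation on each member of the block by $\beta_{j+1}+\gamma_j=\beta_j$.

Finally, $\beta_0\le1/20+3\sum_{i\ge0}\gamma_i<1/10$. ∎

We can now prove the upper bound.

**Theorem 4.** *There is a deterministic algorithm with the following guarantee. For every $\mathcal H$ of VC dimension at most $d$, every ERM for $\mathcal H$ and every realizable $S$ of length $m\ge2$, it returns a vote of $\lceil5000\ln m\rceil$ ERM outputs with margin above $3/4$ on all of $S$. It makes at most*
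$$\exp\big(O(d\ln^2(2d))\big)\cdot m$$
*ERM calls, each on $550d$ examples of $S$. For fixed $d$, its worst-case training complexity is*
$$O(m)\,U_T(550d)+m^{1+o(1)}(1+U_I).$$

*Proof.* Let $Q$ be the output of $\mathrm{Vote}_0$. By Lemma 5, for every distribution on $[m]$ some member of $Q$ has error at most $1/10$. Run Hedge on the $m$ examples with $\gamma=1/50$ for $\lceil5000\ln m\rceil$ rounds. In round $r$, select a member of $Q$ with smallest weighted error and let $u_r$ be its error indicator.

By Lemma 2, each example is misclassified by at most a $3/25$ fraction of the selected hypotheses. Their vote has margin at least $19/25>3/4$. This last stage makes no ERM calls.

*Number of calls.* There are $P_j=\prod_{i<j}R_i$ calls to $\mathrm{Vote}_j$. Let $F_j$ be the total number of calls to $\mathrm{Fit}_j$, so that $F_J=P_J$.

Fix $j<J$. Nodes of level $j+1$ are created in $P_{j+1}$ rounds. The lists created in one round have at most $n_jg_j$ rows in total. By Lemma 4, pointers at level $j+1$ advance at most $P_{j+1}n_jg_j$ times during the whole execution. Each pass through $\mathrm{Fit}_{j+1}$ either returns or advances a pointer. Hence
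$$F_j\le c_j\big(F_{j+1}+P_{j+1}n_jg_j\big).\tag{3}$$
Unrolling (3) gives
$$F_0\le\prod_{i<J}c_iR_i+\sum_{j<J}n_jg_j\prod_{i\le j}c_iR_i.$$
The first term is at most the last summand. By (2) and (1),
$$F_0\le4m\sum_{j<J}c_jR_jg_j\prod_{i<j}\frac{c_iR_i}{w_i}\le4m\sum_{j\ge0}2^{-j}c_jR_jg_j.$$
Theorem 3 gives $c_jR_jg_j\le(2d(j+1))^A$ for some $A=O(d\ln(2d))$. Also, $\sum_j2^{-j}(j+1)^A=\exp(O(A\ln(2A)))$. Thus $F_0\le\exp(O(d\ln^2(2d)))\,m$. Each call to $\mathrm{Fit}_0$ makes at most $\sigma_0^{550d}=\exp(O(d\ln(2d)))$ ERM calls, which proves the bound.

*Other operations.* Fix $d$. Since $m>W_{J-1}\ge2^{(J-1)(J-2)/2}$, we have $J=O(\sqrt{\ln m})$. For $j\le J$, the numbers $c_j,g_j,\sigma_j,R_j$ are at most $(J+1)^{O(1)}$. Any product of $O(J)$ of them is therefore $m^{o(1)}$, and so is each $w_j$.

Store each node as a weight vector on its support, which has size at most $W_j$ at level $j$. Unrolling (3) shows that there are $n_jm^{o(1)}$ passes through $\mathrm{Fit}_{j+1}$. Apart from its recursive calls, a pass builds a list of size $m^{o(1)}$ and evaluates at most $c_j$ hypotheses on at most $\sigma_{j+1}W_{j+1}$ examples. Since $n_jW_{j+1}\le2mw_j$, these passes use $m^{1+o(1)}$ evaluations and operations in total.

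Each call to $\mathrm{Fit}_0$ uses $O(1)$ evaluations and operations besides its ERM calls. There are $m^{o(1)}$ rounds in all calls to Vote and in the last stage. Each builds lists in $m^{1+o(1)}$ operations and evaluates at most $|Q|=P_J=m^{o(1)}$ hypotheses on $S$. Adding these costs proves the theorem. ∎

## 6 Optimality of the Number of Calls

The lower bound allows adaptive calls and unlimited evaluations.

**Theorem 5.** *Let $m\ge3s$, and let $S$ consist of $m$ distinct labelled points. Consider an algorithm that uses $r$ random bits and makes at most $q$ ERM calls, each on at most $s$ examples of $S$. If*
$$q\,2^r\le\frac{2^d\,m}{12\,d\,s},$$
*then there are a class $\mathcal H$ of VC dimension at most $d$ realizing $S$, and an ERM for it, such that every hypothesis returned in any run misclassifies at least $2/3$ of $S$. In particular, no convex combination of the returned hypotheses has nonnegative margin on all of $S$.*

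*Proof.* Let the domain be the points of $S$, and let $c$ be their labelling. For $C\subseteq[m]$, let $h_C$ agree with $c$ exactly on the examples indexed by $C$.

Simulate the $2^r$ runs one after another, each for at most $q$ calls. Divide the calls into consecutive phases of $p=\lfloor m/(3s)\rfloor\ge m/(6s)$ calls. There are at most $R=\lceil2^{d-1}/d\rceil$ phases. Answer a repeated query as before. Answer a new query with $h_C$, where $C$ is the union of all queries so far in the current phase, including this one. This answer is consistent with the query, and $|C|\le m/3$.

Let $\mathcal H$ consist of $c$ and all the answers. Let the ERM return $c$ on the remaining queries from $S$. The sets $C$ created in one phase form a chain. On any $d+1$ points, a chain has at most $d$ traces other than the empty set and the full set. So the number of patterns of $\mathcal H$ on these points is at most
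$$Rd+2\le2^{d-1}+d+1<2^{d+1}.$$
Hence $\mathcal H$ has VC dimension at most $d$, and the actual runs with this ERM are the simulated ones.

Each returned hypothesis has average margin at most $-1/3$ on $S$. The same holds for any convex combination of them. ∎

Taking $r=0$ gives the lower bound in Theorem 2. Calling the ERM on every row of a list shows that the lists in Corollary 1, for uniform $D$ and $\varepsilon<2/3$, also need $\Omega(2^dm/(ds))$ rows of length $s$.

## 7 Construction of the Lists

We need a limited-independence bound that does not depend on the size of the domain. Its proof is in Appendix A.

**Lemma 6.** *Let $\mathcal F\subseteq\{0,1\}^\Omega$ have VC dimension at most $d$, where $\Omega$ is finite. Let $T=(z_1,\dots,z_t)$ be $4d$-wise independent, with each $z_i$ distributed according to $\mu$. Then*
$$\mathbb E\sup_{f\in\mathcal F}|T(f)-\mu(f)|\le20d\,t^{-1/4}.$$

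An *$(\ell,a,b)$-table* is an array with $2^a$ columns and entries in a set of $2^\ell$ points, in which every point fills exactly $2^b$ cells. It has $2^{\ell+b-a}$ rows. It has *error at most $\varepsilon$* if its rows form a $(d,\varepsilon)$-list for the uniform distribution. Duplicating all rows raises $b$ by one and preserves the error.

For a positive integer $\tau$, write
$$\eta(\tau)=20d\,2^{-\tau/4}.$$
The next two lemmas describe the operations from Section 2.

**Lemma 7** (Refinement). *An $(\ell,a,b)$-table with error at most $\varepsilon$ and $b\ge12d\tau$ yields an $(\ell+3\tau,\ a+\tau,\ b-2\tau)$-table with error at most $\varepsilon+\eta(\tau)$.*

*Proof.* Let $\mathbb F$ be the field with $2^{3\tau}$ elements. Put $t=2^\tau$ and fix distinct $\lambda_1,\dots,\lambda_t\in\mathbb F$. There are $2^{12d\tau}$ polynomials of degree less than $4d$ over $\mathbb F$. For each old point $x$, assign these polynomials to the $2^b$ cells containing $x$, using each equally often.

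The new points are the pairs $(x,v)$ with $v\in\mathbb F$. Replace a cell with point $x$ and polynomial $p$ by the $t$ cells
$$(x,p(\lambda_1)),\ \dots,\ (x,p(\lambda_t))$$
in the same row. For uniform $p$, the values $p(\lambda_i)$ are uniform and $4d$-wise independent. In particular, each new point fills $2^bt/|\mathbb F|=2^{b-2\tau}$ cells.

Let $\mathcal F$ be a class of VC dimension at most $d$ on the new points. Define
$$\bar f(x)=\frac1{|\mathbb F|}\sum_vf(x,v),\qquad\Delta(x,p)=\sup_{f\in\mathcal F}\Big|\frac1t\sum_if(x,p(\lambda_i))-\bar f(x)\Big|.$$
Let $U$ and $U'$ be uniform on the old and new points. If the old row $T$ becomes $T'$, then
$$\sup_f|T'(f)-U'(f)|\le2^{-a}\sum_{\text{cells }(x,p)\text{ of }T}\Delta(x,p)+\sup_f|T(\bar f)-U(\bar f)|.$$
Average this inequality over the rows. The first term becomes the average of $\Delta$ over all old cells. In a uniformly random cell, $p$ is uniform given $x$. Lemma 6, applied to $\{f(x,\cdot):f\in\mathcal F\}$, bounds this average by $\eta(\tau)$. The second term averages to at most $\varepsilon$ by Lemma 3. ∎

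**Lemma 8** (Composition). *An $(\ell,a,b)$-table with error at most $\varepsilon$ and an $(a,a',b')$-table with error at most $\varepsilon'$ yield an $(\ell,a',b+b')$-table with error at most $\varepsilon+\varepsilon'$.*

*Proof.* Identify the points of the second table with the columns of the first. For each row $T$ of the first table and each row $V$ of the second, form the row that reads $T$ at the positions in $V$. Every cell of the first table is read $2^{b'}$ times, which gives the stated parameters.

For fixed $T$, a class of VC dimension at most $d$ pulls back to such a class on the columns. So the new rows deviate from $T$ by at most $\varepsilon'$ on average over $V$. The triangle inequality completes the proof. ∎

Repeated refinement supplies the small tables that we use in compositions.

**Lemma 9.** *Let $L\ge0$ be an integer and let $\ell\le3L\tau$. There is an $(\ell,a,b)$-table with $a\le L\tau$, $b\le15d\tau$ and error at most $L\eta(\tau)$.*

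*Proof.* We may take $L=\lceil\ell/(3\tau)\rceil$. Start from the $(0,0,12d\tau+2L\tau)$-table, which has one point and error zero. Applying Lemma 7 a total of $L$ times gives a $(3L\tau,L\tau,12d\tau)$-table with error at most $L\eta(\tau)$.

Merge its points in groups of size $2^{3L\tau-\ell}$. This raises $b$ by at most $3\tau$. It does not raise the error, because classes on the merged points pull back to the original points. ∎

The next lemma is the main step. Its bounds do not depend on $\ell$.

**Lemma 10.** *For all integers $\ell\ge0$ and $\tau\ge4$, there is an $(\ell,a,b)$-table with*
$$a\le24d\tau,\qquad b\le32d\tau,\qquad\text{error at most }96d\,\eta(\tau).$$

*Proof.* We use induction on $\ell$, for all $\tau$ simultaneously. If $\ell\le72d\tau$, apply Lemma 9 with $L=24d$.

Otherwise, apply the induction hypothesis to $\ell-72d\tau$ and $2\tau$. After duplicating rows, we have a table on $2^{\ell-72d\tau}$ points with $a\le48d\tau$ and $b=64d\tau$. Since $\tau\ge4$, its error is at most
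$$96d\,\eta(2\tau)\le48d\,\eta(\tau).$$

Apply Lemma 7 with parameter $\tau$ a total of $24d$ times. This is permitted, because $b$ never falls below $16d\tau$. The result has $2^\ell$ points, $a\le72d\tau$, $b=16d\tau$, and error at most $72d\,\eta(\tau)$.

Lemma 9 with $L=24d$ gives an $(a,a',b')$-table with $a'\le24d\tau$, $b'\le15d\tau$ and error at most $24d\,\eta(\tau)$. Composing the two tables by Lemma 8 proves the claim. ∎

It remains to shorten the rows and to allow nonuniform distributions.

*Proof of Theorem 3.* Set
$$\tau=\lceil4\log_2(5280d^2/\varepsilon)\rceil,\qquad I=\lceil\log_3(24d)\rceil,$$
and choose $\ell$ with $2n/\varepsilon\le2^\ell<4n/\varepsilon$. Lemma 10 gives a table on $2^\ell$ points with $a\le3^I\tau$. For $i=I,\dots,1$, compose the current table with the table of Lemma 9 on its columns, using $L=3^{i-1}$. This takes $a\le3^i\tau$ to $a\le3^{i-1}\tau$.

The final table has $a\le\tau$ and $b\le(32+15I)d\tau$. Since $3^I<72d$, its error is at most
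$$(96d+3^I/2)\,\eta(\tau)\le2640d^2\,2^{-\tau/4}\le\varepsilon/2.$$

Let $D$ be the given distribution on $[n]$. Map the table's points to $[n]$ so that each $i$ has $\lfloor2^\ell D(i)\rfloor$ or $\lceil2^\ell D(i)\rceil$ preimages. The image of the uniform distribution is within $n/2^\ell\le\varepsilon/2$ of $D$ in total variation. So the images of the rows form a $(d,\varepsilon)$-list for $D$. We may take
$$\sigma(\varepsilon)=2^\tau,\qquad g(\varepsilon)=(4/\varepsilon)\,2^{(32+15I)d\tau}.$$

For the construction time, consider depth $j$ of the recursion in Lemma 10. Its parameters are $\tau_j=2^j\tau$ and $\ell_j=\ell-72d(\tau_j-\tau)$. Every table built there has at most
$$2^{\ell_j+32d\tau_j}=2^{\ell+72d\tau-40d\tau_j}$$
cells. The work at this depth, including an exhaustive search for a polynomial defining the field, is at most this quantity times $\mathrm{poly}(d,\tau_j)$. The sum over $j$ is $2^{\ell+O(d\tau)}$. The final $I$ compositions and the map to $[n]$ take $n\,g(\varepsilon)^{O(1)}$ operations. ∎

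## A Proof of Lemma 6

Put $k=4d$. We may assume $t\ge k$, since otherwise the claimed bound exceeds one. Let $Y$ consist of $t-1$ independent draws from $\mu$, independent of $T$. Choose one representative from $\mathcal F$ for each pattern on $Y$. By Sauer's lemma, the resulting set $\mathcal F_Y$ has at most $t^d$ members.

Let $\mathcal G=\{|f-f'|:f,f'\in\mathcal F\}$, and let $\mathcal G_Y$ consist of its members that vanish on $Y$. Comparing each $f$ with its representative gives
$$\sup_{f\in\mathcal F}|T(f)-\mu(f)|\le\max_{f\in\mathcal F_Y}|T(f)-\mu(f)|+\sup_{u\in\mathcal G_Y}\mu(u)+\sup_{u\in\mathcal G_Y}T(u).\tag{4}$$
We bound the expectations of the three terms.

**The representatives.** For fixed $f$, the $k$th moment of $T(f)-\mu(f)$ is the same as under full independence. Since $k$ is even, integrating Hoeffding's inequality gives
$$\mathbb E|T(f)-\mu(f)|^k\le2\,(k/2)!\,(2t)^{-k/2}\le(k/t)^{k/2}.$$
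Condition on $Y$, sum over $\mathcal F_Y$ and apply Jensen's inequality. The first term of (4) has expectation at most
$$t^{d/k}\sqrt{k/t}=\sqrt k\,t^{-1/4}.$$

**The remainders.** Let $Z$ consist of $k$ further independent draws from $\mu$. Let $p$ be the probability that some $u\in\mathcal G_Y$ equals one on all of $Z$.

The class $\mathcal G$ has at most $(t+k)^{2d}$ patterns on the $t-1+k$ positions of $(Y,Z)$. By exchangeability, every pattern with exactly $k$ ones is realized with the same probability $p$. Therefore
$$p\le\frac{(t+k)^{2d}}{\binom{t-1+k}{k}}\le(2t)^{k/2}(k/t)^k,\qquad\text{so}\qquad p^{1/k}\le k\sqrt{2/t}.$$

Given $Y$, a fixed $u\in\mathcal G_Y$ equals one on $Z$ with probability $\mu(u)^k$. Hence $\mathbb E\sup_{u\in\mathcal G_Y}\mu(u)^k\le p$, and the second term of (4) has expectation at most $p^{1/k}$.

For the third term, choose $k$ distinct positions of $T$ uniformly at random. Given $T$, a function $u$ equals one at all these positions with probability at least $\max\{T(u)-k/t,0\}^k$. By $k$-wise independence, the selected points are distributed as $Z$ and are independent of $Y$. Thus
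$$\mathbb E\sup_{u\in\mathcal G_Y}\max\{T(u)-k/t,0\}^k\le p,$$
and the third term has expectation at most $k/t+p^{1/k}$.

Adding the three bounds gives
$$\sqrt k\,t^{-1/4}+\frac kt+2k\sqrt{\frac2t}\le5k\,t^{-1/4}=20d\,t^{-1/4}.\qquad∎$$
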